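# A Short Proof of the Linear Program for Worst-Case Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armbruster and Delage (2015) showed that a linear program computes the worst-case difference between two expected utilities. Their result applies when all lotteries have finite support and the utility function is known only to be nondecreasing, concave, normalized, and consistent with finitely many lottery comparisons. Any optimal solution of the program yields a worst-case utility. We give a simpler, self-contained proof of this theorem. The secants of any admissible utility already satisfy the constraints of the program, so there is no need to identify a least concave interpolant or to represent it as an envelope of lines. The proof includes the infeasible and unbounded cases.

*Keywords:* expected utility; preference robust optimization; linear programming; concave interpolation

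## 1. Introduction

This paper revisits a basic result on decision making with incomplete preferences. A risk-averse decision maker who has compared a few pairs of lotteries has usually not revealed a unique utility function. A cautious analyst can evaluate each decision with the least favorable utility that fits the answers, but this requires minimizing over an infinite dimensional set. For lotteries with finite support, Armbruster and Delage (2015, Theorem 1) reduce the minimization to a finite linear program.

Their proof groups the utilities according to their vector $\alpha$ of values on a finite set. It minimizes first within each group and then over $\alpha$, using three facts.

- **Interpolation criterion.** A nondecreasing concave function with values $\alpha$ exists if and only if certain linear inequalities have a solution.
- **Minimality.** Among all such functions, a piecewise linear one, $u^*$, is pointwise smallest.
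- **Envelope formula.** At each point, $u^*$ equals the optimal value of an auxiliary linear program over the nondecreasing lines lying above the data.

Later work retains this approach. Haskell et al. (2018, Theorem 4.2) state a multivariate form of the last two facts, without monotonicity, and identify it as the basis of several tractable formulations. Chen and Liu (2024, §3.1) restrict attention to piecewise linear utilities and then apply the envelope formula. For more general information of moment type, Guo et al. (2024) use piecewise linear approximation with error bounds. We are not aware of an earlier proof of the theorem that avoids both minimality and the envelope formula.

Those two facts are needed because the argument first replaces a utility by $u^*$ and then looks for lines that represent $u^*$. We take the lines directly from the given utility. The tools are classical. Passing back and forth between a concave function and finitely many values and slopes goes back to Afriat (1967); see also Boyd and Vandenberghe (2004, §6.5.5). The property of secants that we use is a textbook one. The linear program and the function $u^*$ are due to Armbruster and Delage, whose Remark 3 also notes that chord slopes can serve as the slope variables.

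The paper makes two contributions.

1. We prove the full theorem without the grouping, the nested minimization, minimality, or the envelope formula. A single secant inequality supplies all three families of shape constraints in the program.

2. We show that small changes to the same argument handle utilities that must be finite everywhere, and recover the lower bound of Armbruster and Delage for real-valued prudent utilities.

Section 2 states the problem, and §3 proves the theorem. Section 4 gives the two extensions, and §5 concludes.

## 2. Formulation

Fix a decision $x$. Its random return $h(x,\xi)$ takes the real value $h_i:=h(x,\xi_i)$ with probability $p_i>0$, for $i=1,\dots,M$. (Scenarios of probability zero can be discarded.) The benchmark $Z$ and the lotteries $W_0,\dots,W_K,Y_0,\dots,Y_K$ are real random variables with finite support. Let $\bar y_1<\dots<\bar y_N$ be the points in the union of their supports. We call these points *knots*. The $h_i$ may lie anywhere on the real line.

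A *utility* is a function $u:\mathbb R\to\mathbb R\cup\{-\infty\}$ that is finite at the knots. We allow $-\infty$ because the worst-case utility of Armbruster and Delage takes this value. Section 4.1 shows that forbidding it leaves the infimum below unchanged.

Let $\mathcal U^2$ be the set of nondecreasing concave utilities such that

$$\mathbb E[u(W_0)]-\mathbb E[u(Y_0)]=1,\qquad \mathbb E[u(W_k)]\ge\mathbb E[u(Y_k)]\quad(k=1,\dots,K).$$

The quantity of interest is

$$\psi:=\inf_{u\in\mathcal U^2}F(u),\qquad\text{where}\quad F(u):=\sum_i p_i\,u(h_i)-\mathbb E[u(Z)].\tag{1}$$

An infimum over the empty set is $+\infty$.

## 3. Worst-Case Utilities

**Theorem 1** (Armbruster and Delage 2015). *In the setting of §2, $\psi$ is the optimal value, possibly $\pm\infty$, of the linear program*

$$
\begin{aligned}
\min_{\alpha,\beta,v,w}\quad&\sum_i p_i(v_ih_i+w_i)-\sum_j\mathbb P[Z=\bar y_j]\,\alpha_j&&&&\text{(2a)}\\
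\text{s.t.}\quad&v_i\bar y_j+w_i\ge\alpha_j&&\forall\,i,j,&&\text{(2b)}\\
&\sum_j\big(\mathbb P[W_0=\bar y_j]-\mathbb P[Y_0=\bar y_j]\big)\alpha_j=1,&&&&\text{(2c)}\\
&\sum_j\big(\mathbb P[W_k=\bar y_j]-\mathbb P[Y_k=\bar y_j]\big)\alpha_j\ge0&&\forall\,k\ge1,&&\text{(2d)}\\
&\alpha_{j+1}-\alpha_j\ge\beta_{j+1}(\bar y_{j+1}-\bar y_j)&&\forall\,j<N,&&\text{(2e)}\\
&\alpha_{j+1}-\alpha_j\le\beta_j(\bar y_{j+1}-\bar y_j)&&\forall\,j<N,&&\text{(2f)}\\
&v\ge0,\quad\beta\ge0,&&&&\text{(2g)}
\end{aligned}
$$

*with $\alpha,\beta\in\mathbb R^N$ and $v,w\in\mathbb R^M$. For every optimal solution, the infimum in (1) is attained by*

$$
u^*(y):=\begin{cases}
-\infty& y<\bar y_1,\\
\alpha_j+s_j(y-\bar y_j)&\bar y_j\le y<\bar y_{j+1},\\
\alpha_N& y\ge\bar y_N,
\end{cases}
\qquad\text{where}\quad s_j:=\frac{\alpha_{j+1}-\alpha_j}{\bar y_{j+1}-\bar y_j}.\tag{3}
$$

The idea is to convert each problem's candidates into the other's without increasing the objective. In one direction we join the points $(\bar y_j,\alpha_j)$, and in the other we draw secants.

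**Proof.** *Step 1: From a feasible point to a utility.* Take any feasible point, with objective value $c$, and define $u^*$ by (3). Constraints (2e)–(2g) give

$$\beta_1\ge s_1\ge\beta_2\ge\dots\ge s_{N-1}\ge\beta_N\ge0.\tag{4}$$

The successive slopes $s_1,\dots,s_{N-1},0$ of $u^*$ are thus nonnegative and nonincreasing, so $u^*$ is nondecreasing and concave. Since $u^*(\bar y_j)=\alpha_j$, constraints (2c) and (2d) give $u^*\in\mathcal U^2$.

By (2b), the inequality $u^*(y)\le v_iy+w_i$ holds at the knots. It therefore holds between consecutive knots, where both sides are affine, and to the right of $\bar y_N$, because $v_i\ge0$. To the left of $\bar y_1$ it is trivial. Taking $y=h_i$ yields

$$\psi\le F(u^*)\le c.\tag{5}$$

*Step 2: From a utility to a feasible point.* Take any $u\in\mathcal U^2$. For each $t$ with $u(t)$ finite, choose $t'>t$ so that $(t,t')$ contains no knot. Let $\ell_t$ be the line that agrees with $u$ at $t$ and $t'$. Its slope is nonnegative. The concave function $u-\ell_t$ vanishes at $t$ and $t'$, so it is nonpositive outside $(t,t')$: a positive value there would force a positive value at the nearer endpoint. Hence

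$$\ell_t(t)=u(t),\qquad\ell_t\ge u\ \text{ at every knot}.\tag{6}$$

Let $\alpha_j:=u(\bar y_j)$, let $\beta_j$ be the slope of $\ell_{\bar y_j}$, and let $v_iy+w_i$ be the line $\ell_{h_i}(y)$. Constraints (2b), (2e), and (2f) are instances of (6) with $t=h_i$, $t=\bar y_{j+1}$, and $t=\bar y_j$, respectively. The remaining constraints hold because $u\in\mathcal U^2$. The objective value is exactly $F(u)$.

This leaves $(v_i,w_i)$ undefined only when $u(h_i)=-\infty$, which forces $h_i<\bar y_1$. For each such $i$, use the line $\ell_{\bar y_1}(y)+\lambda(y-\bar y_1)$. The resulting point is feasible for every $\lambda\ge0$, and its objective value tends to $-\infty=F(u)$ as $\lambda\to\infty$.

The optimal value of (2) is at least $\psi$ by Step 1 and at most $\psi$ by Step 2. At an optimal solution $c=\psi$, so (5) gives $F(u^*)=\psi$. $\square$

**Remark 1.** The proof never compares $u^*$ with another utility, and it never has to show that some line touches $u^*$. These are the roles of minimality and the envelope formula in the original argument. Both are replaced by applying at $t=h_i$ the inequality (6), which is needed in any case to produce $\beta$.

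**Remark 2.** The two steps show that (2) is feasible exactly when $\mathcal U^2$ is nonempty. A linear program with a finite value has an optimal solution, so (3) provides a worst-case utility whenever $\psi$ is finite. By (4), $\beta_j$ is a supergradient of this utility at $\bar y_j$. When $\psi=-\infty$, there are two cases. If some $h_i<\bar y_1$, then every feasible point gives $F(u^*)=-\infty$. Otherwise $F$ is finite on $\mathcal U^2$, and no utility attains the infimum.

## 4. Extensions

Each of the following results changes only one step of the proof.

### 4.1. Real-Valued Utilities

If utilities must be finite everywhere, there is no least interpolant, because any candidate can be made steeper to the left of $\bar y_1$. Our argument does not need one.

**Corollary 1.** *Theorem 1 remains true when $\mathcal U^2$ is restricted to real-valued functions, provided that the branch $-\infty$ in (3) is replaced by $\alpha_1+L(y-\bar y_1)$, where $L:=\max\{\beta_1,v_1,\dots,v_M\}$.*

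**Proof.** Since $L\ge\beta_1$, (4) shows that the modified function is nondecreasing and concave. Since $L\ge v_i$ and $\alpha_1\le v_i\bar y_1+w_i$, it is at most $v_iy+w_i$ for $y<\bar y_1$. Thus Step 1 still gives (5). Step 2 is unchanged, and the case $u(h_i)=-\infty$ does not arise. $\square$

### 4.2. Prudent Utilities

Let $\mathcal U^3$ consist of the real-valued $u\in\mathcal U^2$ whose derivative exists and is convex on $\mathbb R$. Step 2 alone gives the lower bound of Armbruster and Delage (2015, Theorem 3) for this set. Any finite set of additional points may be included among the knots.

**Corollary 2.** *Add to (2) the variables $\gamma_1,\dots,\gamma_N\le0$ and the constraints*

$$\gamma_j(\bar y_{j+1}-\bar y_j)\le\beta_{j+1}-\beta_j\le\gamma_{j+1}(\bar y_{j+1}-\bar y_j)\qquad\forall\,j<N.\tag{7}$$

*The resulting optimal value is at most $\inf_{u\in\mathcal U^3}F(u)$.*

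**Proof.** The tangent lines of $u\in\mathcal U^3$ have nonnegative slopes and satisfy (6). Using them in Step 2 gives a feasible point of (2) with objective value $F(u)$ and $\beta_j=u'(\bar y_j)$. Let $\gamma_j$ be a subgradient of the convex function $u'$ at $\bar y_j$. Then (7) consists of subgradient inequalities, and $\gamma_j\le0$ because $u'$ is nonincreasing. $\square$

## 5. Conclusion

For finitely supported lotteries, the linear program for worst-case risk-averse utility follows from two direct constructions. Joining the points of a feasible solution gives an admissible utility, and the secants of an admissible utility give feasible solutions. Neither construction increases the objective, so together they establish both the optimal value and the form of a worst-case utility.

## References

Afriat SN (1967) The construction of utility functions from expenditure data. *Internat. Econom. Rev.* 8(1):67–77.

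Armbruster B, Delage E (2015) Decision making under uncertainty when preference information is incomplete. *Management Sci.* 61(1):111–128.

Boyd S, Vandenberghe L (2004) *Convex Optimization* (Cambridge University Press, Cambridge, UK).

Chen B, Liu J (2024) A robo-advisor system: Expected utility modeling via pairwise comparisons. Preprint, arXiv:2410.12570.

Guo S, Xu H, Zhang S (2024) Utility preference robust optimization with moment-type information structure. *Oper. Res.*, doi:10.1287/opre.2023.2464.

Haskell WB, Huang W, Xu H (2018) Preference elicitation and robust optimization with multi-attribute quasi-concave choice functions. Preprint, arXiv:1805.06632.
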